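# A Nagumo Theorem for Almost-Sure Safety of Compact Sets Under Unbounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** So, Clark and Fan showed that the stochastic zero-control barrier function (ZCBF) inequality does not give safety with probability one, while a drift that diverges fast enough at the boundary does. We ask when *any* controller can keep a control-affine diffusion in a given compact set, almost surely and from every interior state. The inputs are unconstrained, the system may be underactuated, the noise may be degenerate, and the set may have corners. We give a necessary boundary condition that involves only the functions which the inputs cannot change. We prove that it is also sufficient under a regularity assumption at the points where the Lie algebra of the inputs is tangent to the boundary. The assumption holds if the algebra has constant rank near these points and they are isolated in their leaves. It also holds if the input matrix is constant and the set is convex. For constant rank and a generic smooth boundary, the condition becomes an explicit pointwise test, which is an exact replacement for the ZCBF inequality.

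## 1 Introduction

Clark [1] proposed two conditions for keeping a controlled diffusion in a set $\{h\ge0\}$ for all time with probability one, based on zero and on reciprocal control barrier functions. So, Clark and Fan [2] refuted the first, gave a new proof of the second, and traced the difference to the rate at which the drift of $h$ diverges at the boundary. Related sufficient conditions appear in [3]. These results leave open whether the input can supply the required drift. An underactuated system often has boundary points at which the input has no first-order effect on $h$. If a barrier inequality is infeasible there, one does not learn whether the barrier was badly chosen or the task is impossible.

For bounded controls the exact answer is known. Nagumo's theorem [4] has stochastic versions [5, 6, 7], which require the noise to be tangent to a smooth boundary everywhere. Unbounded controls remove this requirement when they act in every direction [8]. Closest to our question is the work of Wang, Teter, Arcak and Halder [9]. For nondegenerate noise, they ask that the score of the process conditioned to survive lie in the range of the input matrix, and they state this as necessary and sufficient for Markov controllers. Example 2 below shows that it is not necessary when the controller may have memory.

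In this letter, we prove a Nagumo theorem for unbounded controls on compact sets, with no matching condition between input and noise (Theorem 1). Its sufficiency half needs the regularity assumption mentioned above, which cannot simply be dropped. For a smooth boundary with isolated tangencies, we derive two explicit tests (Theorem 2). One of them shows that, when the noise crosses the boundary, the answer depends on neither the drift nor the noise level.

Several ingredients are borrowed. Passing to the leaves of unbounded inputs is classical in deterministic geometric control [10]. Our boundary condition is the test-function condition of viability theory [7], applied to first integrals of the inputs. The inward shift in Section 5 adapts Soner's device for state constraints [11], and the dynamic programming inequality in Section 4 is standard [12].

## 2 Main Theorems and Three Examples

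We consider the stochastic differential equation

$$dx_t=\big(f(x_t)+g(x_t)u_t\big)\,dt+\sigma(x_t)\,dW_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where $f$ and $\sigma$ are locally Lipschitz and $g$ is smooth ($C^\infty$). A control is any progressively measurable process with locally integrable paths. We write $\partial\varphi$ for the row vector $\partial\varphi/\partial x$ and $X\varphi=\partial\varphi\,X$ for a vector field $X$. The uncontrolled generator is

$$\mathcal L\varphi=\partial\varphi\,f+\tfrac12\operatorname{tr}\big(\sigma^{\mathsf T}\partial^2\varphi\,\sigma\big).$$

The safe set $C=\{h_1\ge0,\dots,h_\ell\ge0\}$ is nonempty and compact, and the $h_i$ are smooth. A vector $\nu$ *points inward* at $x\in C$ if $\partial h_i(x)\nu>0$ whenever $h_i(x)=0$. We assume throughout that some vector points inward at each point of $C$. Then, with $h=\min_i h_i$, the interior of $C$ is $D=\{h>0\}$, and $C$ is the closure of $D$.

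We call $C$ *almost surely viable* if every $x_0\in D$ admits a control with $\Pr(x_t\in C\ \forall t\ge0)=1$.

**Definition 1 (Tangency set).** Let $\mathfrak g$ be the Lie algebra generated by the columns of $g$, and let $\mathfrak g(x)=\{X(x):X\in\mathfrak g\}$. The *tangency set* $Z\subset\partial C$ consists of the points $\xi$ at which no vector of $\mathfrak g(\xi)$ points inward.

**Definition 2 (Contact).** A *first integral* is a smooth function $\varphi$ on an open set $U$ with $\partial\varphi\,g=0$. It is a *contact* if $\varphi\ge0$ on $U\cap C$ and the set $K_\varphi=\{x\in U\cap C:\varphi(x)=0\}$ is nonempty and compact.

Our boundary condition is

$$\max_{K_\varphi}\mathcal L\varphi\ge0\qquad\text{for every contact }\varphi. \tag{N}$$

Only contacts with $K_\varphi\subset Z$ can violate (N). Indeed, a first integral is annihilated by all of $\mathfrak g$. If $X\in\mathfrak g$ points inward at $\xi\in K_\varphi$, then the flow of $X$ gives points of $K_\varphi\cap D$ arbitrarily close to $\xi$. These are local minima of $\varphi$, so $\mathcal L\varphi\ge0$ there, and hence at $\xi$.

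**Assumption A.** For each $\xi\in Z$ there are a compact set $O\subset\mathbb R^k$, with $k\ge0$, and smooth coordinates $(v,q)\in\mathbb R^k\times\mathbb R^{n-k}$ ranging over a neighborhood of $O\times\{0\}$, such that $\xi\in\operatorname{int}O\times\{0\}$ and:

- **(A1)** $\mathfrak g(x)$ is the span of $\partial/\partial v_1,\dots,\partial/\partial v_k$ throughout the chart.
- **(A2)** $\partial O\times\{0\}$ does not meet $Z$.
- **(A3)** For some smooth $a:\mathbb R^k\to\mathbb R^k$ and some constant $b\in\mathbb R^{n-k}$, the vector $(a(v),b)$ points inward at every $(v,0)\in C$ with $v\in O$.

The slices $\{q=\text{const}\}$ are called *leaves*. The assumption does not involve $f$ or $\sigma$, and it holds in the following two cases.

- **Isolated tangencies.** Near each $\xi\in Z$ the dimension of $\mathfrak g(x)$ is constant, and $\xi$ is the only nearby point of $Z$ on its leaf. Use Frobenius coordinates, a small ball $O$, and a constant inward vector.
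- **Constant $g$ and convex $C$.** Use linear coordinates, a ball $O$ so large that $\partial O\times\{0\}$ misses $C$, and $(a(v),b)=x_c-(v,0)$ for a fixed $x_c\in D$.

**Theorem 1 (Nagumo theorem for unbounded controls).**

1. *If (N) fails, then for every $t>0$,*
$$\inf_{x_0\in D}\ \sup_u\ \Pr(x_s\in C\ \forall s\le t)=0.$$
2. *If (N) and Assumption A hold, then every $x_0\in D$ admits a control with locally bounded paths such that $\Pr(x_t\in D\ \forall t\ge0)=1$.*

*In particular, under Assumption A, the set $C$ is almost surely viable if and only if (N) holds.*

For a single constraint $h$, condition (N) can be made explicit. Put $\tilde\sigma=\partial h\,\sigma$. At $\xi\in Z$, choose $X_1,\dots,X_k\in\mathfrak g$ that form a basis of $\mathfrak g(\xi)$, and define the matrices

$$Q_{ij}=X_iX_jh(\xi),\qquad R_{i\,\cdot}=\partial(X_ih)(\xi)\,\sigma(\xi).$$

The matrix $Q$ is symmetric because $[X_i,X_j]h(\xi)=0$. It is the Hessian of $h$ along the leaf, so $Q\prec0$ means that the leaf touches $C$ from outside, nondegenerately. We call the tangency *regular* if the differentials of $h,X_1h,\dots,X_kh$ are independent at $\xi$. This holds whenever $Q$ is invertible, but it also allows $Q$ to be singular.

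**Theorem 2 (Explicit tests).** *Suppose that $C=\{h\ge0\}$ is given by one smooth constraint and has isolated tangencies.*

1. *If $\tilde\sigma\ne0$ on $Z$, then $C$ is almost surely viable if and only if no point of $Z$ is a local maximum of $h$ on its leaf.*
2. *If all tangencies are regular, then $C$ is almost surely viable if and only if, at every $\xi\in Z$ with $Q\prec0$,*
$$\tilde\sigma=0\qquad\text{and}\qquad \mathcal Lh-\tfrac12\operatorname{tr}\big(R^{\mathsf T}Q^{-1}R\big)\ge0. \tag{2}$$

When $k=0$, the empty matrix $Q$ counts as negative definite, and (2) is the classical invariance condition. In general, the term added to $\mathcal Lh$ in (2) is nonnegative. It appears because the inputs can cancel the motion of the noise along the leaf.

**Remark (Genericity).** If $\mathfrak g$ has constant rank $k<n$, then the tangencies are isolated and regular for a residual set of $h$ in the Whitney topology. This follows from the multijet transversality theorem [15, Ch. II, Theorem 4.13], applied in countably many Frobenius charts. Having $N$ distinct points on one leaf, with $h=0$ and $\partial h/\partial v=0$ at each, is a condition of codimension $(N-1)(n-k)+N(k+1)$. This exceeds $Nn$ when $N>n-k$, so generically each leaf of a chart carries at most $n-k$ tangencies. Transversality for $N=1$ is regularity.

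For comparison in the examples, the ZCBF condition of [1] and the modified condition of [2] ask that each $x\in D$ admit a $u$ with, respectively,

$$\mathcal Lh+\partial h\,gu\ge-h, \tag{3}$$

$$\mathcal Lh+\partial h\,gu-|\tilde\sigma|^2/h\ge-h^2\alpha(h), \tag{4}$$

where $\alpha$ is a class-$\mathcal K$ function.

**Example 1 (Double integrator).** Let

$$dx_1=x_2\,dt+\varepsilon_1\,dW^1,\qquad dx_2=u\,dt+\varepsilon_2\,dW^2,\qquad h=1-x_1^2-x_1x_2-x_2^2.$$

The input has no effect on $h$ along the line $x_2=-x_1/2$. There,

$$h=1-\tfrac34x_1^2,\qquad \mathcal Lh=\tfrac34x_1^2-\varepsilon_1^2-\varepsilon_2^2,\qquad \tilde\sigma=\big(-\tfrac32\varepsilon_1x_1,\ 0\big).$$

Hence $h$ is a ZCBF exactly when $\varepsilon_1^2+\varepsilon_2^2\le1$. At the two points of $Z$ we have $Q=-2$ and $R=(-\varepsilon_1,-2\varepsilon_2)$. For $\varepsilon_1=0$, the second expression in (2) equals $1$. So $C$ is almost surely viable exactly when $\varepsilon_1=0$.

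For small noise with $\varepsilon_1\neq0$, a ZCBF exists although no controller is safe from all of $D$. For $\varepsilon_1=0$ and $\varepsilon_2>1$, a safe controller exists although both (3) and (4) are infeasible.

**Example 2 (One input and an obstacle).** In the plane, let $g(x)=x$ and $h=(9-|x|^2)(|x-c|^2-1)$ with $c=(3/2,0)$. The set $Z$ consists of the two points where a ray from the origin is tangent to the obstacle, and $Q>0$ at both. Hence $C$ is almost surely viable for every $f$ and $\sigma$.

Now take $f=0$ and $\sigma=I$. The curve $\{\partial h\,g=0\}$ enters $D$ at each tangency, so (4) is infeasible. The condition of [9] also fails. It requires the gradient of the principal Dirichlet eigenfunction to be parallel to $g$, whereas Hopf's lemma makes this gradient nonzero and orthogonal to $g$ on $Z$.

**Example 3 (Unicycle).** Let $x=(p_1,p_2,\theta)$, with input fields $(\cos\theta,\sin\theta,0)$ and $(0,0,1)$. Together with their bracket they span $\mathbb R^3$, so $Z$ is empty. Every safe set of the above form is then almost surely viable, for any drift and any noise, including sideways slip.

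Suppose instead that only the steering input is available and that the noise acts on $p_1$ everywhere. Put $\varphi=p_1-\min_Cp_1$. For large $\lambda$, the function $\varphi-\lambda\varphi^2$ on $\{\varphi<1/\lambda\}$ is a contact that violates (N). No such safe set is almost surely viable.

## 3 Unbounded Controls Cannot Act on a First Integral

We begin with necessity.

*Proof of Theorem 1, part 1.* Let $\varphi$ be a contact with $\mathcal L\varphi<0$ on $K_\varphi$. Choose an open set $N\supset K_\varphi$ with compact closure in $U$, and constants $\beta,\gamma>0$, such that $\mathcal L\varphi\le-\beta$ on $N$ and $\varphi\ge\gamma$ on $\partial N\cap C$.

Start from $x_0\in N\cap D$ with any control. Let $\theta$ be the minimum of $t$, the exit time from $N$, and the exit time from $C$. Since $\partial\varphi\,g=0$, the control drops out of Itô's formula, and

$$\mathbb E\big[\varphi(x_\theta)+\beta\theta\big]\le\varphi(x_0).$$

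The expression in brackets is nonnegative. If the state stays in $C$ up to time $t$, then either $x_\theta\in\partial N\cap C$ or $\theta=t$. Therefore

$$\Pr(x_s\in C\ \forall s\le t)\le\frac{\varphi(x_0)}{\min\{\gamma,\beta t\}}.$$

The right side tends to zero as $x_0$ approaches $K_\varphi$ within $D$. ∎

## 4 A Uniform Chance of Survival Gives Safety With Probability One

We now turn to sufficiency. Changing the coefficients outside a neighborhood of $C$ does not affect survival, so we take them bounded and Lipschitz when solving (1). We use bounded controls that are nonanticipating functionals of $W$. For $t\ge0$, $x\in D$ and $\varepsilon\ge0$, define

$$J^{u,\varepsilon}(t,x)=\Pr\big(h(x_s)>\varepsilon\ \ \forall s\le t\big),\qquad V(t,x)=\sup_uJ^{u,0}(t,x),$$

where $x_0=x$. The random variable $\min_{s\le t}h(x_s)$ is continuous in probability in $(t,x)$. Hence each $J^{u,\varepsilon}$ is lower semicontinuous, and so is $V$. Also, $V$ is nonincreasing in $t$ and $V(0,\cdot)=1$. Taking $u=0$ shows that $V(t,\cdot)\to1$ as $t\downarrow0$, uniformly on compact subsets of $D$.

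The first lemma reduces almost-sure safety to a lower bound on $V$. Its proof uses a sequence of stopping times, and the bound is what makes them tend to infinity. This is the property that [2] found missing in [1].

**Lemma 1.** *Suppose that $V(t_0,x)\ge1/4$ for some $t_0>0$ and all $x\in D$. Then the conclusion of Theorem 1, part 2, holds.*

*Proof.* We have $J^{u,\varepsilon}\uparrow J^{u,0}$ as $\varepsilon\downarrow0$. So the open sets $\{x:J^{u,\varepsilon}(t_0,x)>1/5\}$, with $u$ bounded and $\varepsilon>0$, cover $D$. A countable subcover gives a Borel partition $(D_j)$ of $D$ and pairs $(u^j,\varepsilon_j)$ with $J^{u^j,\varepsilon_j}(t_0,\cdot)>1/5$ on $D_j$. In particular, $h>\varepsilon_j$ on $D_j$.

Set $T_0=0$. If $x_{T_i}\in D_j$, run $u^j$ on the Brownian motion $W_{T_i+\cdot}-W_{T_i}$. Stop when $h$ reaches $\varepsilon_j$ or time $t_0$ has elapsed, and call this time $T_{i+1}$. The state stays in $D$ on $[T_i,T_{i+1}]$, and

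$$\Pr\big(T_{i+1}-T_i=t_0\mid\mathcal F_{T_i}\big)\ge1/5.$$

By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many stages have length $t_0$. Thus $T_i\to\infty$. Every bounded interval meets finitely many stages, so the control has locally bounded paths. ∎

To bound $V$, we use the following consequence of the orbit theorem.

**Theorem 3 (Sussmann [13]; see also [10, Ch. 5]).** *Let $X$ be a smooth vector field on an open subset of $D$, with $X(x)\in\mathfrak g(x)$ at every point. Then any two points of an integral curve of $X$ can be joined within $D$ by a trajectory of $\dot x=g(x)u$ with piecewise constant $u$.*

**Lemma 2.** *The function $V$ has the following properties.*

1. *If $\chi$ is $C^2$ and $V-\chi$ has a local minimum at $(t,x)\in(0,\infty)\times D$, then $\partial_t\chi\ge\mathcal L\chi$ at $(t,x)$.*
2. *$V(t,\cdot)$ is constant along the integral curves in Theorem 3.*

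*Proof.* Let $u$ be bounded, and let $\theta\le t$ be a stopping time such that $x_s\in D$ on $[0,\theta]$. We first show that

$$V(t,x)\ge\mathbb E\,V(t-\theta,x_\theta). \tag{5}$$

By lower semicontinuity and the Lindelöf property, $V=\sup_jJ^{u^j,0}$ for some sequence $(u^j)$. Follow $u$ until $\theta$, then switch to whichever of $u^1,\dots,u^N$ is best at $(t-\theta,x_\theta)$. This is a bounded control. The strong Markov property of $W$ gives $V(t,x)\ge\mathbb E\max_{j\le N}J^{u^j,0}(t-\theta,x_\theta)$. Letting $N\to\infty$ proves (5).

For part 1, normalize $\chi(t,x)=V(t,x)$. Take $u=0$, and let $\theta$ be the minimum of a small $\delta$ and the exit time from a small ball around $x$. Then (5) gives $\chi(t,x)\ge\mathbb E\chi(t-\theta,x_\theta)$. Apply Itô's formula, divide by $\delta$, and let $\delta\downarrow0$.

For part 2, take $t>0$. Suppose that $\dot x=g(x)\bar u$, with $\bar u$ constant, moves $x$ to $x'$ within $D$ in unit time. Apply the control $\lambda\bar u$ to (1) until time $1/\lambda$, stopping early if the state leaves a compact neighborhood of this arc in $D$. In the time scale $\lambda t$, the equation has drift $g\bar u+f/\lambda$ and diffusion $\sigma/\sqrt\lambda$. By Gronwall's inequality, the endpoint tends to $x'$ in probability as $\lambda\to\infty$.

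Now (5), lower semicontinuity and Fatou's lemma give $V(t,x)\ge V(t,x')$. Using $-\bar u$ gives the reverse inequality, and Theorem 3 completes the proof. ∎

## 5 The Boundary Condition Gives a Uniform Chance of Survival

Away from the tangency set, no boundary condition is needed.

**Lemma 3.** *Every $\xi\in C\setminus Z$ has a neighborhood $N$ and a time $t_\xi>0$ such that $V(t_\xi,\cdot)\ge1/2$ on $N\cap D$.*

*Proof.* Choose $X\in\mathfrak g$ pointing inward at $\xi$. Near $\xi$, the constraints that vanish at $\xi$ increase along $X$ at a rate bounded below, and the others stay bounded away from zero. Following $X$ for a fixed short time therefore moves all points of $N\cap D$, within $D$, into one compact subset of $D$. On that subset $V(t,\cdot)\ge1/2$ for small $t$. Apply Lemma 2, part 2. ∎

Near a tangency, we compare the state with a second point that may lie on the boundary, where (N) applies. The state is kept at a small inward offset from this point. The comparison uses the theorem on sums.

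For a function $\phi$ on a set $\Omega$, a *subjet* at $z\in\Omega$ is a pair $(p,Y)$ such that

$$\phi(z')\ge\phi(z)+\langle p,z'-z\rangle+\tfrac12\langle Y(z'-z),z'-z\rangle+o(|z'-z|^2),\qquad z'\in\Omega.$$

A *limiting subjet* at $z$ is a limit of subjets at points $z_j\to z$ with $\phi(z_j)\to\phi(z)$.

**Theorem 4 (Theorem on sums [14, Theorem 3.2]).** *Let $\phi_1,\phi_2$ be lower semicontinuous on locally compact subsets $\Omega_1,\Omega_2$ of Euclidean spaces, and let $\chi$ be $C^2$. Suppose that $\phi_1(z_1)+\phi_2(z_2)-\chi(z_1,z_2)$ has a local minimum on $\Omega_1\times\Omega_2$ at $\hat z$, and put $H=\partial^2\chi(\hat z)$. Then for each $\varepsilon>0$ there are symmetric matrices $Y_1,Y_2$ such that $(\nabla_{z_i}\chi(\hat z),Y_i)$ is a limiting subjet of $\phi_i$ at $\hat z_i$ and $\operatorname{diag}(Y_1,Y_2)\succeq H-\varepsilon H^2$.*

**Lemma 4.** *Suppose that (N) and Assumption A hold. Then every $\xi\in Z$ has a neighborhood $N$ and a time $t_\xi>0$ such that $V(t_\xi,\cdot)\ge1/4$ on $N\cap D$.*

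*Proof.* Work in the chart of Assumption A. Let $\mu=\mathcal Lq$ and $\Sigma=\partial q\,\sigma$ be the drift and diffusion of $q$. Both are locally Lipschitz. For a function $\chi$ of $q$ alone, we have $\mathcal L\chi(x)=F(x,\nabla\chi,\nabla^2\chi)$, where

$$F(x,p,Y)=\langle\mu(x),p\rangle+\tfrac12\operatorname{tr}\big(\Sigma(x)^{\mathsf T}Y\Sigma(x)\big).$$

**Step 1. The inward shift.** For $r,\eta,w>0$, define

$$S_w=\big\{(v,\tilde q,q):\ v\in O,\ \ |\tilde q|\le r,\ \ (v,\tilde q)\in C,\ \ |q-\tilde q-wb|\le\eta w\big\},$$

$$T(v,q)=(v+wa(v),\,q).$$

By (A3), each function $\max\{h_i,\ \partial h_i\cdot(a(v),b)\}$ is positive on the compact set $C\cap(O\times\{0\})$. So for small $r$ and $\eta$ there is a $c>0$ with the following property. At each $(v,\tilde q)\in C$ with $v\in O$ and $|\tilde q|\le r$, and for each $i$, either $h_i\ge c$, or $\partial h_i\cdot(a(v),b+e)\ge c$ for all $|e|\le\eta$. Taylor's formula then gives a $w_0>0$ such that

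$$T(v,q)\in D\qquad\text{for }(v,\tilde q,q)\in S_w,\quad 0<w\le w_0. \tag{6}$$

By (A2), finitely many of the neighborhoods in Lemma 3 cover $C\cap(\partial O\times\{0\})$. After shrinking $r$ and $w_0$, we obtain a $t_1>0$ such that, for all $w\le w_0$,

$$V(t,T(v,q))\ge\tfrac12\qquad\text{for }(v,\tilde q,q)\in S_w,\quad v\in\partial O,\quad t\le t_1. \tag{7}$$

**Step 2. The penalty.** Put

$$P(q,\tilde q)=\frac{|\tilde q|^2}{r^2}+\frac{|q-\tilde q-wb|^2}{\eta^2w^2}.$$

For a point of $S_w$, write $x=T(v,q)$ and $\tilde x=(v,\tilde q)$. If $x$ and $\tilde x$ are driven by the same noise, the drift of $P$ is

$$\Lambda=\frac{2\langle\mu(\tilde x),\tilde q\rangle+|\Sigma(\tilde x)|^2}{r^2}+\frac{2\langle\mu(x)-\mu(\tilde x),\,q-\tilde q-wb\rangle+|\Sigma(x)-\Sigma(\tilde x)|^2}{\eta^2w^2},$$

with the Frobenius norm on matrices. Since $|x-\tilde x|=O(w)$, the Lipschitz property gives $\Lambda\le M_0$ with $M_0$ independent of $w$. Fix $M=\max\{M_0+1,\,1/t_1\}$. We claim that, for every $w\le w_0$,

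$$V(t,T(v,q))+P(q,\tilde q)+Mt\ge\tfrac12\qquad\text{on }[0,t_1]\times S_w. \tag{8}$$

Suppose not. The left side is lower semicontinuous on a compact set, so it attains a minimum below $1/2$ at some $(t^*,v^*,\tilde q^*,q^*)$. Then $0<t^*<t_1$, because $V(0,\cdot)=1$ and $Mt_1\ge1$. Both norm inequalities in the definition of $S_w$ are strict there, because $P<1/2$.

**Step 3. Removing the leaf variable.** Let

$$A=\{v\in O:(v,\tilde q^*)\in C\},\qquad V^*(t,q)=V(t,T(v^*,q)).$$

For each $v$ in the compact set $A$, the point $T(v,q^*)$ lies in $D$ by (6). By (A1) and Lemma 2, part 2, $V$ does not depend on the leaf coordinate in a product neighborhood of this point. Hence the germ of $(t,q)\mapsto V(t,T(v,q))$ at $(t^*,q^*)$ is locally constant in $v$.

Let $A_0$ be the set of $v\in A$ for which this germ is that of $V^*$. It contains $v^*$ and is open and closed in $A$. It misses $\partial O$ by (7), since $V^*(t^*,q^*)<1/2$. Choose an open set $G\supset A_0$ with $\overline G\subset\operatorname{int}O$ and $\overline G\cap A=A_0$, and define the compact set

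$$\Pi=\{\tilde q:\ |\tilde q|\le r,\ (v,\tilde q)\in C\text{ for some }v\in\overline G\}.$$

As $\tilde q\to\tilde q^*$, all $v\in\overline G$ with $(v,\tilde q)\in C$ approach $A_0$, by compactness. Thus, for $(t,q,\tilde q)$ near $(t^*,q^*,\tilde q^*)$, every such $v$ lies in $G$ and satisfies $V(t,T(v,q))=V^*(t,q)$. Here we used a finite cover of $A_0$ by the neighborhoods above. It follows that

$$V^*(t,q)+P(q,\tilde q)+Mt,\qquad \tilde q\in\Pi,$$

has a local minimum at $(t^*,q^*,\tilde q^*)$.

**Step 4. The contradiction.** Apply Theorem 4 with $\phi_1=V^*$, with $\phi_2=0$ on $\Pi$, and with $\chi=-P-Mt$. Write $p=-\nabla_qP$ and $\tilde p=-\nabla_{\tilde q}P$ at the minimum. Let $Y$ be the $q$-block of $Y_1$, and let $\tilde Y=Y_2$. Then

$$\operatorname{diag}(Y,\tilde Y)\succeq-\partial^2P-\varepsilon(\partial^2P)^2. \tag{9}$$

For every $v\in A_0$, the functions $V$ and $V^*$ agree near $(t^*,T(v,q^*))$. Lemma 2, part 1, applied to the approximating subjets, therefore gives

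$$F(T(v,q^*),p,Y)\le-M\qquad\text{for every }v\in A_0. \tag{10}$$

Next, $(\tilde p,\tilde Y)$ is a limit of subjets $(p_j,\tilde Y_j)$ of the zero function on $\Pi$, at points $q_j\to\tilde q^*$. By the definition of a subjet, the polynomial

$$\varphi_j(q)=-\langle p_j,q-q_j\rangle-\tfrac12\langle\tilde Y_j(q-q_j),q-q_j\rangle+\tfrac1j|q-q_j|^2$$

is positive on $\Pi\setminus\{q_j\}$ within a small open ball $B_j$ around $q_j$. On $G\times B_j$ it is a first integral that is nonnegative on $C$. Its zero set in $C$ is $\{(v,q_j)\in C:v\in G\}$, which is nonempty and compact for large $j$ by Step 3. So $\varphi_j$ is a contact.

Condition (N) provides $v_j\in G$ with $(v_j,q_j)\in C$ and

$$F((v_j,q_j),p_j,\tilde Y_j)\le|\Sigma(v_j,q_j)|^2/j.$$

Passing to a convergent subsequence, we obtain

$$F((v,\tilde q^*),\tilde p,\tilde Y)\le0\qquad\text{for some }v\in A_0. \tag{11}$$

For this $v$, add (10) and (11) and use (9). The result is

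$$M\le\Lambda+O(\varepsilon)\le M_0+O(\varepsilon).$$

For fixed $w$, the error term is uniform in $v$. Letting $\varepsilon\downarrow0$ contradicts the choice of $M$, which proves (8).

**Step 5. The survival bound.** Let $x_0=(v_0,q_0)\in D$ with $v_0\in\operatorname{int}O$ and $|q_0|<r/3$. For small $w$, the equation $v+wa(v)=v_0$ has a solution $v$ close to $v_0$. Put $\tilde q=q_0-wb$. If $w$ is small enough, depending on $x_0$, then $v\in O$, $(v,\tilde q)\in D$ and $|\tilde q|\le r/3$. Hence $(v,\tilde q,q_0)\in S_w$ and $P(q_0,\tilde q)\le1/9$. By (8),

$$V(t,x_0)\ge\tfrac12-\tfrac19-Mt\qquad\text{for }t\le t_1.$$

Since $M$ does not depend on $x_0$, we may take $t_\xi=1/(8M)$. ∎

*Proof of Theorem 1, part 2.* Cover $C$ by finitely many of the neighborhoods in Lemmas 3 and 4, and let $t_0$ be the smallest of their times. Then $V(t_0,\cdot)\ge1/4$ on $D$, and Lemma 1 applies. ∎

## 6 The Boundary Condition Alone Is Insufficient Where the Rank Drops

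Part 2 of Theorem 1 is false without Assumption A. In the plane, take

$$f=0,\qquad \sigma=I,\qquad g(x)=x,\qquad h=2x_2-|x|^2.$$

The safe set is a disc, and $g$ vanishes at the boundary point $0$. At every other boundary point $\partial h\,g=-|x|^2\neq0$, so $Z=\{0\}$. A first integral defined near $0$ is constant along rays, and hence constant near $0$. Therefore (N) holds.

However, the polar angle $\vartheta\in(0,\pi)$ is a harmonic first integral on $D$, with $|\nabla\vartheta|=1/|x|\ge1/2$. If some control kept the state in $D$ almost surely, then $\vartheta(x_t)$ would be a bounded martingale with quadratic variation at least $t/4$. This is impossible. The obstruction is still a first integral, but it does not extend smoothly to the boundary, so (N) does not detect it.

## 7 Conclusion

Under Assumption A, a compact set is almost surely viable with unbounded controls exactly when every first integral of the inputs that touches it has nonnegative drift somewhere on the contact set. Otherwise, from suitable initial states, every controller fails arbitrarily soon with probability arbitrarily close to one. For a smooth boundary with isolated regular tangencies, the criterion is the pointwise test (2).

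Our proof establishes the existence of a controller with memory. It gives neither a formula for a static feedback nor a bound on the expected control effort. These questions, together with noncompact safe sets and tangencies at which the rank drops, are not settled here.

## Appendix A Proof of Theorem 2

By Theorem 1, it suffices to show that each test is equivalent to (N). We use the following result.

**Theorem 5 (Jensen's lemma [14, Lemma A.3]).** *Let $\Psi$ be semiconcave with a strict local minimum at $0$, and let $\delta>0$. Consider the points $y$ with $|y|\le\delta$ at which $\Psi-\langle p,\cdot\rangle$ has a local minimum for some $|p|\le\delta$. These points form a set of positive Lebesgue measure.*

**A normal form.** Suppose that $\xi\in Z$ is a strict local maximum of $h$ on its leaf. Take Frobenius coordinates centered at $\xi$. Since $h_v(\xi)=0$ and $\partial h(\xi)\ne0$, we may write $q=(y,z)$ with $z$ scalar and $h_z(\xi)>0$. On a small box,

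$$C=\{z\ge\psi(v,y)\},\qquad \psi(0,0)=0,\qquad \psi(v,0)>0\ \text{ for }0<|v|\le r, \tag{12}$$

with $\psi$ smooth. The minimizers of $\psi(\cdot,y)$ over $|v|\le r$ tend to $0$ as $y\to0$.

**Lemma 5.** *Let $\varphi$ be a contact that violates (N), and let $\xi\in K_\varphi$. Then $\xi\in Z$ is a strict local maximum of $h$ on its leaf, and one can take $z=\varphi$ in (12).*

*Proof.* We saw in Section 2 that $K_\varphi\subset Z$. Since $\varphi$ is constant on the leaf near $\xi$, every nearby point of $C$ on that leaf lies in $K_\varphi$, and hence in $Z$. The tangencies are isolated, so $\xi$ is the only such point. Thus $h<0$ at all other nearby points of the leaf.

If $\partial\varphi(\xi)=0$, then $\partial^2\varphi(\xi)$ is nonnegative on all inward directions, and hence on all directions. This would give $\mathcal L\varphi(\xi)\ge0$. So $\partial\varphi(\xi)$ is a positive multiple of $\partial h(\xi)$, and $\varphi$ can serve as the coordinate $z$. ∎

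*Proof of part 1.* If (N) fails, Lemma 5 gives a local maximum.

Conversely, let $\xi\in Z$ be a local maximum of $h$ on its leaf. Any other nearby zero of $h$ on the leaf would also be a local maximum, and hence a tangency. So the maximum is strict and (12) applies.

Let $m_\lambda$ be the minimum of $\psi(v,y)+\lambda|y|^2$ over the closed box in $(v,y)$. As $\lambda\to\infty$, all minimizers tend to $(0,0)$. For large $\lambda$, the function $\varphi=z+\lambda|y|^2-m_\lambda$ is therefore a contact on the open box. On $K_\varphi$, its differential is a positive multiple of $\partial h$. Thus $K_\varphi\subset Z$ and $\partial\varphi\,\sigma\ne0$ there.

The function $\varphi-\lambda'\varphi^2$ on $\{\varphi<1/\lambda'\}$ is a contact with the same contact set, on which

$$\mathcal L(\varphi-\lambda'\varphi^2)=\mathcal L\varphi-\lambda'|\partial\varphi\,\sigma|^2.$$

For large $\lambda'$ this violates (N). ∎

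*Proof of part 2.* **Step 1. The meaning of (2).** Let $\xi\in Z$ have $Q\prec0$, and center the coordinates at $\xi$. By the implicit function theorem, the local maximum $\hat h(q)=\max_vh(v,q)$ is smooth. It is a first integral, and near $\xi$,

$$\hat h=h-\tfrac12h_v\,h_{vv}^{-1}\,h_v^{\mathsf T}+O(|h_v|^3).$$

A change of frame replaces $(Q,R)$ by $(BQB^{\mathsf T},BR)$ with $B$ invertible, so we may compute with $X_i=\partial/\partial v_i$. Since $h_v(\xi)=0$, we obtain at $\xi$

$$\partial\hat h=\partial h,\qquad \mathcal L\hat h=\mathcal Lh-\tfrac12\operatorname{tr}(R^{\mathsf T}Q^{-1}R).$$

Thus (2) says that $\partial\hat h\,\sigma=0$ and $\mathcal L\hat h\ge0$ at $\xi$.

**Step 2. (N) implies (2).** For each $\lambda>0$, the function $\hat h-\lambda\hat h^2+|q|^4$ is a contact on a small neighborhood of $\xi$, with contact set $\{\xi\}$. So (N) gives $\mathcal L\hat h(\xi)\ge\lambda|\tilde\sigma(\xi)|^2$ for all $\lambda>0$, which is (2).

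**Step 3. A consequence of (2).** Suppose that $Q\prec0$ and (2) hold at $\xi$. Let $\varphi$ be a first integral whose restriction to $C$ has a local minimum at $\xi$. Every nearby $q$ with $\hat h(q)\ge0$ comes from a point of $C$ near $\xi$. Hence $\xi$ is also a local minimum of $\varphi$ on $\{\hat h\ge0\}$.

The first- and second-order optimality conditions give a $\lambda\ge0$ such that, at $\xi$,

$$\partial\varphi=\lambda\,\partial\hat h,\qquad \partial^2\varphi-\lambda\,\partial^2\hat h\succeq0\ \text{ on }\ker\partial\hat h.$$

The columns of $\sigma(\xi)$ lie in this kernel. Therefore $\mathcal L\varphi(\xi)\ge\lambda\mathcal L\hat h(\xi)\ge0$.

**Step 4. (2) implies (N).** Suppose that (2) holds wherever $Q\prec0$, but that a contact $\varphi$ violates (N). Take $\xi\in K_\varphi$, and use (12) with $z=\varphi$. The function $\Psi(y)=\min_{|v|\le r}\psi(v,y)$ is semiconcave, and $\Psi\ge0=\Psi(0)$.

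The zeros of $\psi_v$ correspond to the points of $Z$, and regularity says that $\psi_v$ is a submersion at these zeros. They therefore form a manifold of the same dimension as $y$. Its projection to $y$ is singular exactly where $\psi_{vv}$ is singular. By Sard's theorem, for almost every $y$, all critical points of $\psi(\cdot,y)$ are nondegenerate.

Apply Theorem 5 to $\Psi+|y|^4$. We obtain values $y_j\to0$ with this nondegeneracy property, and vectors $p_j\to0$, such that $\Psi+|y|^4-\langle p_j,y\rangle$ has a local minimum at $y_j$. If there is no variable $y$, regularity gives the nondegeneracy directly, and these terms are absent.

Let $v_j$ minimize $\psi(\cdot,y_j)$, and put $\xi_j=(v_j,y_j,\Psi(y_j))$. Then $\xi_j\to\xi$. For large $j$, we have $\xi_j\in Z$ and $\psi_{vv}\succ0$ there, so $Q\prec0$ at $\xi_j$. The first integral

$$\varphi_j=z+|y|^4-\langle p_j,y\rangle$$

has a local minimum on $C$ at $\xi_j$. Step 3 gives $\mathcal L\varphi_j(\xi_j)\ge0$. Letting $j\to\infty$ gives $\mathcal L\varphi(\xi)\ge0$, a contradiction. ∎

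## References

[1] A. Clark. Control barrier functions for stochastic systems. *Automatica*, 130:109688, 2021.

[2] O. So, A. Clark, and C. Fan. Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold. arXiv:2312.02430, 2023.

[3] Y. Nishimura and K. Hoshino. Control barrier functions for stochastic systems and safety-critical control designs. arXiv:2209.08728.

[4] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan*, 24, 1942.

[5] J.-P. Aubin and G. Da Prato. Stochastic viability and invariance. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 17, 1990.

[6] R. Buckdahn, S. Peng, M. Quincampoix, and C. Rainer. Existence of stochastic control under state constraints. *C. R. Acad. Sci. Paris Sér. I*, 327, 1998.

[7] M. Bardi and R. Jensen. A geometric characterization of viable sets for controlled degenerate diffusions. *Set-Valued Analysis*, 10, 2002.

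[8] J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.*, 283, 1989.

[9] W. Wang, A. M. H. Teter, M. Arcak, and A. Halder. Set invariance with probability one for controlled diffusion: Score-based approach. arXiv:2507.22385, 2025.

[10] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[11] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.*, 24, 1986.

[12] B. Bouchard and N. Touzi. Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optim.*, 49, 2011.

[13] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180, 1973.

[14] M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27, 1992.

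[15] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.
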